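# The Number of Local Minimizers of Kernel Support Vector Machines with the ℓ₀-Norm Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel support vector machine with the $\ell_0$-norm hinge loss ($\ell_0$-KSVM) is intended for data with noisy labels. Its Karush-Kuhn-Tucker points, proximal stationary points and local minimizers are known to coincide. This paper asks how many such points there are. We first prove that, for every strictly positive definite kernel and all distinct inputs, the logarithm of this number is at least half the entropy of the labels, up to lower-order terms. The factor one half is optimal. For $m$ fair random labels, the smallest possible mean number is exactly $2(3/2)^m-m-2$. Secondly, we show that the Gaussian kernel on random inputs attains the minimal mean rate $3/2$ in every dimension. Under random label flips, the logarithm of its number of local minimizers has the order of the label entropy. Lastly, for the Gaussian kernel on the line, we find the exact growth rate for every conditional label distribution. With fair labels there are $(1.486\ldots)^{m+o(m)}$ local minimizers.

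## 1 Introduction

The support vector machine (SVM) [1] learns a binary classifier from a dataset $\{(x_i,y_i):i\in\mathbb N_m\}\subseteq\mathbb R^d\times\{-1,1\}$, where $\mathbb N_m:=\{1,\dots,m\}$. Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal F$ and feature map $\phi$. A decision function has the form $h=w+b$, where $w(x)=\langle w,\phi(x)\rangle$ and $b\in\mathbb R$. Charging a fixed price $C>0$ for every margin violation gives the $\ell_0$-KSVM

$$\min_{w\in\mathcal F,\ b\in\mathbb R}\ \frac12\|w\|^2+C\sum_{i=1}^m\big\|(1-y_ih(x_i))_+\big\|_0. \tag{1.1}$$

Brooks [2] studied the consistency of this model. Wang et al. [3] introduced proximal stationary points and an ADMM algorithm for the linear kernel. Lin, Yao and Liu [4, Theorems 3.13 and 3.14] proved for general kernels that proximal stationary points, Karush-Kuhn-Tucker (KKT) points and local minimizers are the same, and deduced that the limits of their ADMM are local minimizers. Zhang, Xiu and Qi [5] identified the local minimizers of the linear model with hard-margin SVMs trained on subsets of the data.

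The strength of a local optimality guarantee depends on how many points satisfy it. Every constant classifier is a local minimizer, so we study

$$N(y):=\#\{\text{local minimizers }(w,b)\text{ of (1.1) with }w\ne0\}.$$

For the linear kernel, [5] and Carathéodory's theorem give $N(y)=O(m^{d+1})$. For strictly positive definite kernels, such as the Gaussian kernel in the label noise experiments of [4], we know of no earlier estimate.

Several related problems have been considered. Nikolova [6] described the local minimizers of $\ell_0$-regularized least squares. Kanamori et al. [7] gave an algorithm that lists SVMs with distinct support vectors. Gärtner, Jaggi and Maria [8] built a special dataset, of dimension growing with $m$, with exponentially many sets of support vectors along the regularization path. Hsu, Muthukumar and Xu [9] characterized when all samples are support vectors and showed that this is typical in high dimension. None of these works gives a lower bound for arbitrary inputs or a growth rate in fixed dimension.

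In this paper, we show that the label noise which motivates (1.1) forces $N(y)$ to be exponentially large. Our main result, Theorem 3.2, bounds its logarithm from below by half the label entropy, assuming only that the kernel matrix is nonsingular. For the Gaussian kernel, we obtain an upper bound of the same order under label flips, and the exact exponent when $d=1$. For independent fair labels, the exponential bases are as follows.

| Kernel and inputs | Typical value of $N^{1/m}$ | $(\mathbb E_yN)^{1/m}$ |
|---|---|---|
| Smallest possible | $\sqrt2$ | $3/2$ |
| Gaussian, random inputs in $\mathbb R^d$ | between $\sqrt2$ and $3/2$ | $3/2$ |
| Gaussian, random inputs in $\mathbb R$ | $1.486\ldots$ | $3/2$ |
| Exponential on $\mathbb R$ (largest possible) | $2$ | $2$ |

The paper proceeds as follows. In Section 2, we describe local minimizers by their support sets. In Section 3, we prove the lower bounds in Theorems 3.2 and 3.3, and their sharpness in Theorem 3.4. In Section 4, the Gaussian kernel is treated in Theorems 4.2, 4.3 and 4.5. Section 5 concludes, and two lemmas are proved in the appendices.

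## 2 Support sets of local minimizers

Throughout, the matrix $\mathbf K:=[K(x_i,x_j)]$ is positive definite. This holds when $K$ is strictly positive definite and the inputs are distinct.

For nonempty $B\subseteq\mathbb N_m$, let $\mathbf K_B$ be the principal submatrix on $B$. Given $v\in\mathbb R^B$, the system $\mathbf K_Bc+b\mathbf 1=v$, $\mathbf 1^\top c=0$ has a unique solution, in which

$$c=Q_Bv,\qquad Q_B:=\mathbf K_B^{-1}-\frac{\mathbf K_B^{-1}\mathbf 1\mathbf 1^\top\mathbf K_B^{-1}}{\mathbf 1^\top\mathbf K_B^{-1}\mathbf 1}. \tag{2.1}$$

The matrix $Q_B$ is positive semidefinite with null space $\mathbb R\mathbf 1$. Write $w_{B,v}:=\sum_{i\in B}c_i\phi(x_i)$ and $h_{B,v}:=w_{B,v}+b$. This is the interpolant of smallest norm:

$$v^\top Q_Bv=\|w_{B,v}\|^2=\min_{w,b}\{\|w\|^2:w(x_i)+b=v_i\text{ for }i\in B\}. \tag{2.2}$$

**Definition 2.1.** A vector $v\in\{-1,1\}^B$ is *admissible* for $B$ if $v_i(Q_Bv)_i>0$ for all $i\in B$. We call $B$ a *support set* of $y$ if $y_B$ is admissible for $B$.

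This is the criterion of [9] with a bias term added. An admissible $v$ is nonconstant and satisfies $\|w_{B,v}\|^2=\|Q_Bv\|_1$.

Let $\mathcal B(y)$ consist of the support sets, the singletons and the empty set. Define the violated indices by

$$V(B):=\{i:y_ih_{B,y_B}(x_i)<1\}$$

for a support set, and put $V(\{j\}):=\{i:y_i\neq y_j\text{ or }i<j\}$ and $V(\emptyset):=\mathbb N_m$.

Part (i) of the next lemma is the kernel form of the characterization in [5]. Part (ii) is an instance of the hypercube partitions known for LP-type problems; see [10].

**Lemma 2.2.**

(i) The map $B\mapsto h_{B,y_B}$ is a bijection from the support sets onto the local minimizers of (1.1) with $w\neq0$. Hence $N(y)$ does not depend on $C$, and
$$M(y):=|\mathcal B(y)|=N(y)+m+1.$$

(ii) For each $S\subseteq\mathbb N_m$, exactly one $B=B(S)\in\mathcal B(y)$ satisfies $B\subseteq S$ and $S\cap V(B)=\emptyset$. Consequently, for all $p_1,\dots,p_m\in[0,1]$,
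$$\sum_{B\in\mathcal B(y)}\ \prod_{i\in B}p_i\prod_{i\in V(B)}(1-p_i)=1. \tag{2.3}$$

*Proof.* Consider the hard-margin problem

$$\min_{w,b}\ \tfrac12\|w\|^2\quad\text{s.t.}\quad y_ih(x_i)\ge1,\ i\in S. \tag{$P_S$}$$

A feasible $h$ is optimal if and only if $w=\sum_{i\in S}c_i\phi(x_i)$, where $\sum c_i=0$, $y_ic_i\ge0$, and $h(x_i)=y_i$ whenever $c_i\ne0$. Thus the solutions with $w\ne0$ are precisely the functions $h_{B,y_B}$ for which $B\subseteq S$ is a support set and $S\cap V(B)=\emptyset$. The $\phi(x_i)$ are linearly independent, so $w$ determines $B$.

Given $h^*$, let $I:=\{i:y_ih^*(x_i)\ge1\}$. Near $h^*$, the indices outside $I$ remain violated. An additional violation costs $C$, which exceeds the local change of $\frac12\|w\|^2$. Hence $h^*$ is a local minimizer of (1.1) if and only if it solves the convex problem $(P_I)$. This proves (i).

If $S$ contains both labels, then $(P_S)$ is feasible and its optimal $w$ is unique and nonzero. This determines $B(S)$. If $S$ contains exactly one label, then $B(S)=\{\min S\}$, and $B(\emptyset)=\emptyset$. Finally, let $S$ contain each $i$ independently with probability $p_i$. The summand in (2.3) is then $\mathbb P(B(S)=B)$. ∎

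## 3 Lower bounds for ℓ₀-KSVM

In this section, the inputs are arbitrary and fixed. The labels are independent, with $\eta_i:=\mathbb P(y_i=1)$. We call them *fair* if all $\eta_i=1/2$. Set

$$H(t):=-t\ln t-(1-t)\ln(1-t),\qquad H_i:=H(\eta_i),\qquad\mathcal H:=\sum_{i=1}^mH_i.$$

### 3.1 The entropy bound

The idea is to draw the labels twice and to train on the samples where the two draws disagree.

**Lemma 3.1.** Let $y,y'\in\{-1,1\}^m$ and $S:=\{i:y_i\ne y_i'\}$. Let $V$ and $V'$ be the sets $V(B(S))$ computed with the labels $y$ and $y'$, respectively. Then $V\cup V'=\mathbb N_m\setminus S$.

*Proof.* Both sets avoid $S$. Take $i\notin S$, so that $y_i=y_i'$.

If $S$ contains both labels, then $y'_S=-y_S$ shows that the two solutions of $(P_S)$ are $h$ and $-h$. The inequalities $y_ih(x_i)\ge1$ and $-y_ih(x_i)\ge1$ cannot both hold, so $i\in V\cup V'$.

If $S$ contains one label and $j=\min S$, then $y_i$ differs from $y_j$ or from $y_j'$, with the same conclusion. The case $S=\emptyset$ is immediate. ∎

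**Theorem 3.2.** For every positive definite kernel matrix and every $t>0$,

$$\mathbb E\ln M(y)\ge\frac{\mathcal H}2,\qquad\mathbb P\Big(\ln M(y)\le\frac{\mathcal H}2-tm\Big)\le e^{-t^2m/4}.$$

*Proof.* Let $y'$ be an independent copy of $y$, and take $S,V,V'$ from Lemma 3.1. Let $q_i>0$ be the probability of the observed value of $y_i$, and let $p_i:=1-q_i$. Given $y$, the set $S$ contains each $i$ independently with probability $p_i$. For $i\notin S$, the numbers $p_i,q_i$ are unchanged when $y$ and $y'$ are exchanged.

*The expectation.* Given $y$, the set $B=B(S)$ takes at most $M(y)$ values, with the probabilities in (2.3). Its entropy is at most $\ln M(y)$, that is,

$$\ln M(y)\ge\sum_i\Big(\mathbb P(i\in B\mid y)\ln\frac1{p_i}+\mathbb P(i\in V\mid y)\ln\frac1{q_i}\Big).$$

Given $y$ and $B$, an index outside $B\cup V$ still belongs to $S$ with probability $p_i$. Hence

$$p_i=\mathbb P(i\in B\mid y)+p_i\,\mathbb P(i\notin B\cup V\mid y).$$

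This rearranges to $q_i\mathbb P(i\in B\mid y)=p_i\mathbb P(i\in V\mid y)$, a form of the sampling lemma of Gärtner and Welzl [11]. Substitution gives

$$\ln M(y)\ge\mathbb E\Big[\sum_{i\in V}\frac{H_i}{q_i}\ \Big|\ y\Big].$$

Take expectations and add the same inequality for $y'$. By Lemma 3.1,

$$2\,\mathbb E\ln M(y)\ge\mathbb E\sum_{i\notin S}\frac{H_i}{q_i}=\mathcal H.$$

*The tail.* We may assume $t\le0.35$, since otherwise $\mathcal H/2-tm<0$. Put

$$s:=1+t,\qquad u:=\frac ts,\qquad\lambda_i:=\frac{(1-p_i^s)^{1/s}}{q_i}\ge1.$$

Hölder's inequality and (2.3), applied with the probabilities $p_i^s$, yield

$$\mathbb E\Big[\prod_{i\in V}\lambda_i\ \Big|\ y\Big]=\sum_{B\in\mathcal B(y)}\Big(\prod_{i\in B}p_i^s\prod_{i\in V(B)}(1-p_i^s)\Big)^{1/s}\le M(y)^u. \tag{3.1}$$

We next bound $\lambda_i$ from below. Write $\lambda_i^s=q_i^{-t}(1+z)$ with $z:=p_i(1-p_i^t)/q_i$. The elementary inequalities $p\ln(1/p)\le1-p$ and $p\ln^2p\le1-p$ give

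$$\frac{tp_i\ln(1/p_i)}{q_i}-\frac{t^2}2\le z\le t.$$

Since $\ln(1+z)\ge z-z^2/2$, we obtain $s\ln\lambda_i\ge tH_i/q_i-t^2$. Therefore

$$\sqrt{\lambda_i}\ge1+\frac{\delta_i}{q_i},\qquad\delta_i:=\frac u2(H_i-t)_+. \tag{3.2}$$

Let $G:=\{y:\ln M(y)\le\mathcal H/2-tm\}$ and $\chi:=\mathbf 1_G(y)\mathbf 1_G(y')$. By Lemma 3.1, the arithmetic-geometric mean inequality and (3.1),

$$Z:=\mathbb E\Big[\chi\prod_{i\notin S}\sqrt{\lambda_i}\Big]\le\frac12\,\mathbb E\Big[\chi\Big(\prod_{i\in V}\lambda_i+\prod_{i\in V'}\lambda_i\Big)\Big]\le\mathbb P(G)\,e^{u(\mathcal H/2-tm)}.$$

On the other hand, inserting (3.2) and expanding the product gives

$$\begin{aligned}
Z&\ge\sum_{J\subseteq\mathbb N_m}\Big(\prod_{i\in J}\delta_i\Big)\,\mathbb E\Big[\frac{\chi\,\mathbf 1\{y_J=y_J'\}}{\prod_{i\in J}q_i}\Big]\\
&=\sum_{J\subseteq\mathbb N_m}\Big(\prod_{i\in J}\delta_i\Big)\,\mathbb E\big[\mathbb P(G\mid y_J)^2\big]\ \ge\ \mathbb P(G)^2\prod_{i=1}^m(1+\delta_i).
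\end{aligned}$$

As $\delta_i\le\frac u2\ln2$ and $u\le t$, we have $\ln(1+\delta_i)\ge\delta_i-\delta_i^2/2\ge u(H_i/2-9t/16)$. Comparing the two bounds on $Z$ gives $\mathbb P(G)\le e^{-7utm/16}\le e^{-t^2m/4}$. ∎

In particular, if arbitrary clean labels are flipped independently with probability $r\in(0,1/2]$, then $N(y)\ge e^{mH(r)/2-o(m)}$ with probability tending to one. No choice of strictly positive definite kernel or of $C$ avoids this, provided the kernel is chosen independently of the flips.

### 3.2 The mean number

**Theorem 3.3.** Let $s_i:=\sqrt{\eta_i(1-\eta_i)}$. For every positive definite kernel matrix,

$$\mathbb EN(y)\ge2\prod_{i=1}^m(1+s_i)-2\sum_{i=1}^ms_i-2.$$

For fair labels, the right-hand side is $2(3/2)^m-m-2$.

*Proof.* We use the classical argument for the existence of stable states in a Hopfield network [12]. Let $|B|\ge2$, and let $v$ maximize $v^\top Q_Bv$ on $\{-1,1\}^B$. Flipping $v_i$ does not increase the value, so $v_i(Q_Bv)_i\ge(Q_B)_{ii}>0$. Thus $v$ and $-v$ are admissible. It follows that $B$ is a support set with probability at least

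$$\mathbb P(y_B=v)+\mathbb P(y_B=-v)\ge2\prod_{i\in B}s_i.$$

Summing over $B$ completes the proof. ∎

### 3.3 Sharpness

Let $m_+$ and $m_-$ be the numbers of positive and negative labels.

**Theorem 3.4.** Let $K(x,x')=e^{-\rho\|x-x'\|^2}$ with $\rho>0$. For every $m\ge2$, there are distinct inputs in $\mathbb R^{m+1}$ such that, for fair labels,

$$\mathbb EN(y)=2(3/2)^m-m-2,\qquad\mathbb E\ln M(y)\le\frac{\mathcal H}2+O(\sqrt m).$$

*Proof.* We construct inputs for which every $B=\{i_0<i_1<\dots<i_n\}$ with $n\ge1$ has exactly two admissible vectors, namely those whose entry at $i_1$ is opposite to all other entries. The first assertion then follows at once. Moreover, $N(y)\le m2^{\max(m_+,m_-)}$, which gives the second.

Consider first the linear kernel on the points $z_i:=\varepsilon^{-i}(e_0+e_i)$, where $e_0,\dots,e_m$ are orthonormal and $\varepsilon>0$ is small. Let $v\in\{-1,1\}^B$ be nonconstant, let $c:=Q_Bv$, and let $l$ be the first index with $v_l\ne v_{i_0}$. For $j\in B\setminus\{i_0\}$, put

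$$f_j:=\varepsilon^j(z_j-z_{i_0})=e_0+e_j+O(\varepsilon).$$

Then $w_{B,v}=\sum_{j\ne i_0}\varepsilon^{-j}c_jf_j$, and

$$\langle w_{B,v},f_j\rangle=\varepsilon^j(v_j-v_{i_0})=2v_l\varepsilon^l\big(\mathbf 1\{j=l\}+O(\varepsilon)\big).$$

The Gram matrix of the $f_j$ is $I+\mathbf 1\mathbf 1^\top+O(\varepsilon)$. Inverting it gives

$$c_j=2v_l\varepsilon^{j+l}\Big(\mathbf 1\{j=l\}-\frac1{n+1}+O(\varepsilon)\Big),\qquad c_{i_0}=-c_{i_1}(1+O(\varepsilon)).$$

So all entries of $c$ are nonzero for small $\varepsilon$. If $l\ne i_1$, then $c_{i_0}$ has sign $v_l\ne v_{i_0}$, and $v$ is not admissible. If $l=i_1$, then $c$ has sign $v_l$ at $i_1$ and sign $-v_l$ elsewhere. This is the required property.

Now fix $\varepsilon$ and use the Gaussian kernel on $x_i:=\tau z_i$. When $\mathbf 1^\top c=0$,

$$\frac{c^\top\mathbf K_Bc}{2\rho\tau^2}\longrightarrow\Big\|\sum_{i\in B}c_iz_i\Big\|^2\qquad(\tau\to0).$$

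On $\mathbf 1^\perp$, the matrix $Q_B$ is the inverse of the compression of $\mathbf K_B$. Hence $2\rho\tau^2Q_B$ converges to its counterpart for the linear kernel, and all the signs above persist for small $\tau$. ∎

**Remark 3.5.** Every support set contains both labels, so $N(y)\le(2^{m_+}-1)(2^{m_-}-1)$. The kernel $e^{-\rho|x-x'|}$ on the line attains this bound for every $y$. Indeed, number the points of $B$ in increasing order and put $a_i:=e^{-\rho(x_{i+1}-x_i)}$. Then

$$v^\top\mathbf K_B^{-1}v=v_1^2+\sum_i\frac{(v_{i+1}-a_iv_i)^2}{1-a_i^2}.$$

Thus $\mathbf K_B^{-1}$ has nonpositive off-diagonal entries and positive row sums. By (2.1), $Q_B$ has negative off-diagonal entries and zero row sums. Hence $v_i(Q_Bv)_i=\sum_j|(Q_B)_{ij}|(1-v_iv_j)>0$ for every nonconstant sign vector $v$.

## 4 The Gaussian kernel

In this section, $K(x,x')=e^{-\rho\|x-x'\|^2}$ and the samples are independent copies of a pair $(X,Y)$, where $X$ has a bounded density on $[0,1]^d$. Any bounded support reduces to this case by translation and scaling. Put $\eta(x):=\mathbb P(Y=1\mid X=x)$.

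The dimension, $\rho$ and the distribution are fixed. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The letter $A$ denotes constants that may change from line to line. All error terms are uniform in the subsets and labels under consideration.

### 4.1 Size of the coefficients

Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]^d$, and let $\omega(x):=e^{-\rho\|x\|^2}$. Denote by $\mathcal P_k$ the polynomials of degree at most $k$, and by $D_k:=\binom{k+d}d$ their dimension. We use three standard facts, for $k\ge1$.

**(F1)** For nonzero $p\in\mathcal P_k$ and $t>0$, we have $\mathbb P(|p(X)|\le t^k\|p\|_\infty)\le At$.

This follows from the inequality of Brudnyi and Ganzburg [13]: $\|p\|_\infty\le(4d/|E|)^k\sup_E|p|$ for every $E\subseteq[0,1]^d$ of Lebesgue measure $|E|>0$.

**(F2)** For $p\in\mathcal P_k$, we have $\|\omega p\|\le A^kk^{k/2}\|p\|_\infty$.

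Indeed, the functions $\sqrt{(2\rho)^{|\alpha|}/\alpha!}\,x^\alpha\omega(x)$ form an orthonormal basis of $\mathcal F$ [14, Section 4.4]. Expansion in Chebyshev polynomials shows that the coefficients of $p$ have absolute sum at most $A^k\|p\|_\infty$.

**(F3)** For $h=w+b$, there is $p\in\mathcal P_k$ with $\|h-p\|_\infty\le A^kk^{-k/2}\|w\|$.

Indeed, the same basis and the Cauchy-Schwarz inequality show that $w$ extends to an entire function with

$$|w(z)|\le\|w\|\,e^{2\rho\|\operatorname{Im}z\|^2}. \tag{4.1}$$

Cauchy's estimates for $\zeta\mapsto w(\zeta x)$ on $|\zeta|=2\sqrt k$ then bound the Taylor remainder at $\zeta=1$.

Let $k(n)$ be the largest $k$ with $D_k\le n$, and define

$$L:=\tfrac1d\,(d!\,m)^{1/d}\ln m.$$

For $k=k(\beta m)$, uniformly for $\beta\le1$ bounded away from zero,

$$D_k=\beta m-o(m),\qquad k\ln k=(\beta^{1/d}+o(1))L,\qquad k\ln m=(d\beta^{1/d}+o(1))L. \tag{4.2}$$

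Factors $A^k$ and $m^A$ are $e^{o(L)}$. The following lemma is proved in Appendix A.

**Lemma 4.1.** Fix $\delta,\varepsilon\in(0,1)$. W.h.p., the inputs have the following properties.

(i) For every $U\subseteq\mathbb N_m$ with $|U|\ge2\delta m$ and every $p\in\mathcal P_k$ with $k=k(|U|-\delta m)$,
$$\|p\|_\infty\le e^{o(L)}\max_{i\in U}|p(x_i)|.$$

(ii) For every $B$ with $|B|=\beta m>\varepsilon m$ and every nonconstant $v\in\{-1,1\}^B$, at most $\varepsilon m$ entries of $Q_Bv$ have modulus below $e^{(\beta^{1/d}-\varepsilon)L}$.

In particular, every support set of size $\beta m>\varepsilon m$ satisfies

$$\ln\|w_{B,y_B}\|^2=\ln\|Q_By_B\|_1\ge(\beta^{1/d}-\varepsilon)L. \tag{4.3}$$

### 4.2 Growth rates in every dimension

We repeatedly use the bound $\sum_{j\le\theta m}\binom mj\le e^{mH(\theta)}$, valid for $\theta\le1/2$. The first result says that the Gaussian kernel meets the bound of Theorem 3.3 for fair labels on the exponential scale.

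**Theorem 4.2.** For each $\varepsilon>0$, w.h.p. every $B\subseteq\mathbb N_m$ has at most $e^{\varepsilon m}$ admissible vectors. Consequently,

$$\frac1m\ln\Big(2^{-m}\sum_{y\in\{-1,1\}^m}N(y)\Big)\longrightarrow\ln\frac32\quad\text{in probability}.$$

*Proof.* Fix $\theta\in(0,1/4)$. A set of size below $2\theta m$ has at most $2^{2\theta m}$ sign vectors. So let $|B|=\beta m\ge2\theta m$, and put $k:=k(|B|-\theta m)$.

By Lemma 4.1(i), the vectors $v=((\omega p)(x_i))_{i\in B}$ with $p\in\mathcal P_k$ form a space of dimension $D_k$. Note that $(\beta-\theta)^{1/d}\le\beta^{1/d}-\theta/d$. On this space, Lemma 4.1(i), (2.2), (F2) and (4.2) give

$$v^\top Q_Bv\le\|\omega p\|^2\le\tau\|v\|_2^2,\qquad\tau:=e^{(\beta^{1/d}-\theta/d+o(1))L}.$$

By the Courant-Fischer theorem, the eigenvectors of $Q_B$ with eigenvalues above $\tau$ span a space $W$ of dimension at most $|B|-D_k\le2\theta m$.

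Now let $v$ be admissible. Write $Q_Bv=c'+c''$ with $c'\in W$ and $c''\perp W$, so that $\|c''\|_2\le\tau\sqrt m$. Apply Lemma 4.1(ii) with the parameter $\theta/(2d)$. For large $m$, all but $\theta m$ entries of $Q_Bv$ exceed $\tau\sqrt m$ in modulus. At these entries, $v_i=\operatorname{sign}(Q_Bv)_i=\operatorname{sign}c_i'$.

The sets $\{i:c_i'>0\}$ with $c'\in W$ have VC dimension at most $\dim W$. By Sauer's lemma, there are at most $e^{mH(2\theta)}$ of them. Thus $B$ has at most $e^{m(H(2\theta)+H(\theta))}$ admissible vectors, and the first assertion follows by taking $\theta$ small.

If $n_B$ is the number of admissible vectors for $B$, then

$$2^{-m}\sum_yN(y)=\sum_B2^{-|B|}n_B\le e^{\varepsilon m}(3/2)^m.$$

Theorem 3.3 supplies the matching lower bound. ∎

For fair labels, Markov's inequality and Theorem 3.2 now give $\sqrt2-o(1)\le N(y)^{1/m}\le3/2+o(1)$ w.h.p. The next theorem covers all noise levels.

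**Theorem 4.3.** Let $r:=\mathbb E\min\{\eta(X),1-\eta(X)\}$ be the Bayes risk. For each $\varepsilon>0$, w.h.p.

$$\tfrac12\,\mathbb EH(\eta(X))-\varepsilon\ \le\ \frac{\ln M(y)}m\ \le\ (8d+2)^dH(r)+\varepsilon.$$

In particular, $N(y)$ grows exponentially if and only if $r>0$. If deterministic labels are flipped at rate $r$, then both bounds are constant multiples of $H(r)$, up to $\varepsilon$.

*Proof.* The lower bound follows from Theorem 3.2, applied conditionally on the inputs, and the law of large numbers.

For the upper bound, fix $r'\in(r,3/4)$. Approximating the Bayes classifier in $L^1$ gives a nonzero polynomial $g$ with $\mathbb P(Yg(X)\le0)<r'$. W.h.p., the set $F:=\{i:y_ig(x_i)\le0\}$ has at most $r'm$ elements.

Put $k:=k(r'm)+1$. Choose $q\in\mathcal P_k$, depending only on the inputs in $F$, that vanishes on them and has $\|q\|_\infty=1$. Given $F$ and its samples, the other inputs are independent, with density at most four times that of $X$. By (F1), w.h.p. $|q(x_i)|\ge m^{-2k}$ for all $i\notin F$. Likewise, w.h.p. $|g(x_i)|\ge m^{-A}$ for all $i$.

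The polynomial $p:=g\cdot(2m^{4k}q^2-1)$ therefore satisfies $y_ip(x_i)\ge m^{-A}$ for all $i$. Thus $w:=m^Ae^{\rho d}\omega p$, with $b=0$, is feasible for every problem $(P_S)$. By (F2) and (4.2),

$$\ln\|w\|^2\le2k\ln k+8k\ln m+o(L)=\big((8d+2)(r')^{1/d}+o(1)\big)L.$$

Every local minimizer solves some $(P_S)$, so its norm obeys the same bound. Apply (4.3) with an arbitrarily small parameter, and take $r'$ close to $r$. For each $\theta>0$, we find that w.h.p. all support sets have size at most $((8d+2)^dr+\theta)m$.

It remains to count the sets of that size and to use $H(\min\{ar,1/2\})\le aH(r)$ for $a\ge1$, which holds by concavity. ∎

### 4.3 The exact growth rate on the line

Let $d=1$, and number the samples so that $x_1<\dots<x_m$. A set $S$ is *alternating* if consecutive elements of $S$ have opposite labels. Let $a(y)$ be the number of alternating sets, including the empty set and the singletons. These numbers are classical in connection with Stern's diatomic sequence; see [15]. Their growth is described by the next lemma, which is proved in Appendix B.

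**Lemma 4.4.** For independent signs $\xi_i$ with $\mathbb P(\xi_i=1)=t$, the limit

$$\Lambda(t):=\lim_{n\to\infty}\frac1n\,\mathbb E\ln a(\xi_1,\dots,\xi_n)$$

exists. For the sorted sample, $\frac1m\ln a(y)\to\mathbb E\Lambda(\eta(X))$ in probability. Moreover, if $\mu$ is Minkowski's question mark measure, then

$$\Lambda(1/2)=\int_0^1\ln(1+t)\,d\mu(t).$$

The last integral is the one in Kinney's formula for the dimension of $\mu$ [16]. Its numerical value is $0.3962\ldots$, so $e^{\Lambda(1/2)}=1.486\ldots$.

**Theorem 4.5.** If $d=1$, then

$$\max_{y\in\{-1,1\}^m}\frac{|\ln M(y)-\ln a(y)|}m\longrightarrow0\quad\text{in probability}.$$

Consequently, for the observed labels, $\frac1m\ln M(y)\to\mathbb E\Lambda(\eta(X))$ in probability.

*Proof.* Here $L=m\ln m$. Let $j(S)$ be the number of label changes along $S$. We first show that w.h.p., for all $y$ and all $S$ with $j=j(S)\ge1$, the solution $h=w+b$ of $(P_S)$ satisfies

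$$\ln\|w\|^2=j(S)\ln m+O(m). \tag{4.4}$$

The function $h$ has at least $j$ distinct zeros in $[0,1]$. The remainder formula for polynomial interpolation, followed by (4.1) and Cauchy's estimate with radius $\sqrt j$, gives

$$1\le\|h\|_\infty\le\frac{\|w^{(j)}\|_\infty}{j!}\le\|w\|\,e^{2\rho j}j^{-j/2}.$$

Since $j^j\ge m^je^{-m}$, the lower bound in (4.4) follows.

For the upper bound, note that $\sup_x\mathbb E|x-X|^{-1/2}<\infty$. Markov's inequality, applied to the unsorted sample, shows that w.h.p.

$$\prod_{l\ne i}|x_i-x_l|\ge A^{-m}\quad\text{for all }i.$$

In each interval across which the label changes along $S$, choose a midpoint of two adjacent inputs. Let $p$ be the monic polynomial with these $j$ roots. All distances are at most one, so $|p(x_i)|$ is at least the product of the distances from $x_i$ to all $m-1$ midpoints. Hence

$$|p(x_i)|\ge\prod_{l\ne i}\frac{|x_i-x_l|}2\ge A^{-m}.$$

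For a suitable sign and constant, $\pm A^m\omega p$ is thus feasible for $(P_S)$. As $\|p\|_\infty\le1$, (F2) completes the proof of (4.4).

Let $S$ be alternating with $|S|\ge2$. The problems $(P_S)$ and $(P_{B(S)})$ have the same solution, so (4.4) gives

$$|B(S)|\ge j(B(S))+1\ge|S|-O(m/\ln m).$$

Every alternating set is therefore obtained from a member of $\mathcal B(y)$ by adding $o(m)$ indices. Hence $a(y)\le M(y)e^{o(m)}$.

Conversely, fix $\varepsilon\in(0,1/4)$, and let $B$ be a support set with $|B|>\varepsilon m$. By (4.3) and (4.4), $j(B)\ge|B|-2\varepsilon m$ for large $m$. Keeping one index from each run of equal labels in $B$ gives an alternating set of size $j(B)+1$. Every member of $\mathcal B(y)$ is therefore obtained from an alternating set by adding at most $2\varepsilon m$ indices. Hence $M(y)\le a(y)e^{mH(2\varepsilon)}$.

Since $\varepsilon$ is arbitrary, the first assertion holds. The second follows from Lemma 4.4. ∎

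## 5 Conclusion

We have counted the nonconstant local minimizers, equivalently the nonconstant KKT points, of $\ell_0$-KSVM. Half the label entropy is a lower bound on their growth exponent for every strictly positive definite kernel. For the Gaussian kernel, we have found the mean growth rate under fair labels in every dimension, and the typical growth rate under every label distribution on the line.

Three questions remain open. We proved the factor $1/2$ optimal for fair labels, but not at each smaller noise rate. The exact typical rate of the Gaussian kernel is undetermined for $d\ge2$. Finally, our counts ignore objective values. By (4.3), Gaussian local minimizers with linearly many support vectors have very large norm in fixed dimension, so the number of nearly optimal local minimizers is a separate problem.

## Appendix A: Proof of Lemma 4.1

*Proof.* (i) Almost surely, for every $k$, interpolation from $\mathcal P_k$ at any $D_k$ of the inputs is uniquely solvable. Given $U$, choose $D_k$ of its inputs that maximize the modulus of the interpolation determinant (discrete Fekete points). By Cramer's rule, their Lagrange polynomials satisfy $|l_j(x_i)|\le1$ for all $i\in U$. Moreover,

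$$\|p\|_\infty\le m\,\max_j\|l_j\|_\infty\,\max_{i\in U}|p(x_i)|.$$

It thus suffices to find a constant $t>0$ such that w.h.p. $\|l_j\|_\infty\le t^{-k}$ for all $U$ and $j$.

Suppose this bound fails, and let $J$ index the $D_k-1$ nodes at which $l_j$ vanishes. Up to sign, $l_j/\|l_j\|_\infty$ is determined by the inputs in $J$. Its modulus is at most $t^k$ at all inputs in $U\setminus J$, and there are at least $\delta m$ of them. For fixed $J\subseteq U$ and small $t$, (F1) bounds the probability of this event by $(At)^{\delta m}$. There are at most $3^m$ pairs $(J,U)$, so we may take any $t$ with $(At)^\delta\le1/4$.

(ii) Put $\delta:=\frac12(\varepsilon/4)^d$, and use (i) with this value. The proof has three steps.

*Step 1. W.h.p., $\|w_{U,v}\|\le e^{(2d+1)L}$ for all nonempty $U$ and all $v\in\{-1,1\}^U$.*

Let $k:=k(m)+1$. For each $i$, choose $q_i\in\mathcal P_k$, depending only on the other inputs, that vanishes on them and has $\|q_i\|_\infty=1$. By (F1), w.h.p. $|q_i(x_i)|\ge m^{-2k}$ for all $i$. The function $\sum_{i\in U}v_i\,\omega q_i/(\omega q_i)(x_i)$ interpolates $v$. Now (2.2), (F2) and (4.2) give the claim.

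*Step 2. W.h.p., there are no disjoint $U,T$ with $|T|\ge\delta m$ and nonconstant $v\in\{-1,1\}^U$ such that*

$$\big|\,|h_{U,v}(x_i)|-1\,\big|\le e^{-\varepsilon L/2}\quad\text{for all }i\in T. \tag{A.1}$$

Fix $U,T,v$, and condition on the inputs in $U$. By Step 1, we need only consider the case $\|w_{U,v}\|\le e^{(2d+1)L}$, which is an event determined by these inputs.

By (F3), with $k:=\lceil A'm^{1/d}\rceil$ and a large constant $A'$, some $p\in\mathcal P_k$ satisfies $\|h_{U,v}-p\|_\infty\le e^{-L}$. Since $h_{U,v}$ takes both values $\pm1$, both $\|p-1\|_\infty$ and $\|p+1\|_\infty$ are at least one. By (F1), each $i\in T$ independently satisfies the inequality in (A.1) with probability at most

$$\pi_m:=2A\big(2e^{-\varepsilon L/2}\big)^{1/k}.$$

We have $\pi_m\to0$ because $L/k\to\infty$. There are at most $4^m$ triples $(U,T,v)$, and $4^m\pi_m^{\delta m}\to0$.

*Step 3. Many small coefficients would imply (A.1).*

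Suppose that (ii) fails for $B$ and $v$, and put $c:=Q_Bv$. Among the more than $\varepsilon m$ small entries, choose a set $T$ of $\lceil\delta m\rceil$ indices such that $v$ remains nonconstant on $U:=B\setminus T$. For large $m$, we have $|U|\ge2\delta m$.

The function $g:=h_{B,v}-h_{U,v_U}$ vanishes at the inputs in $U$. Write $g=w_g+b_g$. The coefficients of $w_g$ sum to zero and agree with $c$ on $T$. Therefore

$$\|w_g\|^2=\sum_{i\in T}c_i\,g(x_i)\le\|c_T\|_1\|g\|_\infty. \tag{A.2}$$

Let $k:=k(|U|-\delta m)$, and approximate $g$ by $p\in\mathcal P_k$ as in (F3). At the inputs in $U$, $|p|$ is at most the approximation error. Part (i) then gives

$$\|g\|_\infty\le e^{o(L)}k^{-k/2}\|w_g\|.$$

Square this inequality and use (A.2) and (4.2) to obtain

$$\|g\|_\infty\le e^{o(L)}k^{-k}\|c_T\|_1\le\exp\Big(\big(\beta^{1/d}-\varepsilon-(\beta-2\delta)^{1/d}+o(1)\big)L\Big).$$

Since $\beta^{1/d}-(\beta-2\delta)^{1/d}\le(2\delta)^{1/d}=\varepsilon/4$, the right-hand side is at most $e^{-\varepsilon L/2}$ for large $m$. But $g(x_i)=v_i-h_{U,v_U}(x_i)$ for $i\in T$. Thus (A.1) holds, contradicting Step 2. ∎

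## Appendix B: Proof of Lemma 4.4

*Proof.* For sign sequences $u$ and $v$, with $v$ of length $n$, the concatenation $uv$ satisfies

$$\frac{a(u)a(v)}{n+1}\le a(uv)\le a(u)a(v). \tag{B.1}$$

The upper bound follows by restriction. For the lower bound, join an alternating set of $u$ to one of $v$, deleting the first element of the latter if necessary. This map is at most $(n+1)$-to-one.

Put $\Lambda_n(t):=\frac1n\mathbb E\ln a(\xi_1,\dots,\xi_n)$. By subadditivity, $\Lambda(t)$ exists. Repeated use of (B.1) gives $|\Lambda_n(t)-\Lambda(t)|\le\frac1n\ln(n+1)$ for all $t$.

Fix $n$, and cut the sorted sample into consecutive blocks $I$ of length $n$, discarding a shorter final block. By (B.1),

$$\Big|\ln a(y)-\sum_I\ln a(y_I)\Big|\le\frac mn\ln(n+1)+O(n).$$

Given the inputs, the terms $\ln a(y_I)\in[0,n]$ are independent. Their sum therefore differs from its conditional mean by $o(m)$ in probability.

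Let $\eta_i:=\eta(x_i)$. For $i\in I$, couple $y_I$ with independent signs of parameter $\eta_i$, and then average over $i\in I$. This shows that the conditional mean differs from $\sum_{i=1}^m\Lambda_n(\eta_i)$ by at most $n^2\sum_i|\eta_{i+1}-\eta_i|+O(n)$.

For every Lipschitz function $f$ on $[0,1]$,

$$\sum_i|\eta_{i+1}-\eta_i|\le\operatorname{Lip}(f)+2\sum_i|\eta(x_i)-f(x_i)|.$$

Lipschitz functions are dense in $L^1$, so the left-hand side has expectation $o(m)$. By the law of large numbers, $\frac1m\sum_I\ln a(y_I)\to\mathbb E\Lambda_n(\eta(X))$ in probability. Letting $n\to\infty$ proves the asserted convergence.

To compute $\Lambda(1/2)$, let $a_\pm$ be one plus the number of nonempty alternating sets that end with the label $\pm1$. Then $a=a_++a_--1$. Appending the label $\pm1$ replaces $a_\pm$ by $a_++a_-$ and leaves $a_\mp$ unchanged.

Put $t:=a_-/(a_++a_-)$, which starts at $1/2$. Appending $+1$ multiplies $a_++a_-$ by $1+t$ and sends $t$ to $t/(1+t)$. Appending $-1$ multiplies it by $2-t$ and sends $t$ to $1/(2-t)$. When the two maps are chosen with equal probabilities, the law of $t$ is symmetric about $1/2$ and converges weakly to $\mu$ [17, Theorem 2]. The expected increment of $\ln(a_++a_-)$ thus tends to $\int_0^1\ln(1+t)\,d\mu(t)$, and so does the average of these expected increments. ∎
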